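# Every Markov Data Augmentation Yields a Kernel Classifier, at a Sharp Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation enlarges a training set by composing random transformations, many of which cannot be undone. Dao et al. (2019) modeled this procedure as a Markov chain and showed that it yields a kernel classifier when all the transformations are reversible with respect to one distribution. We remove this hypothesis. For arbitrary augmentations, we construct explicit nonnegative feature maps for training and test points, which coincide in the reversible case and recover the earlier kernel. If an example undergoes $\beta$ transformations on average, irreversibility inflates the squared feature norms by a factor of at most $1+\frac1\pi\log(1+\beta)$, and we determine the optimal factor exactly for every $\beta$. On any $N$ inputs, a factor of $\frac1\pi\log N+O(1)$ suffices at all rates. Finally, we give a necessary and sufficient condition for a single feature map to suffice. It holds for open sets of irreversible augmentations, but fails for a quarter-turn rotation.

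## 1 Introduction

Training on transformed copies of the data is a standard way to give a model prior knowledge about a task. To describe its effect, Dao et al. [1] studied a Markov chain that applies random transformations and occasionally returns to the training set. Their main theorem states that an asymptotically Bayes-optimal learner, trained on the output of this chain, predicts

$$\hat y=\operatorname{sign}\sum_{i=1}^n y_i\alpha_iK(x_i,x).\tag{1}$$

Here $K$ is a *kernel matrix* (symmetric, positive definite and entrywise nonnegative) that depends only on the augmentations.

The theorem assumes that the transformations are time-reversible with a common positive stationary distribution. This excludes crops, blurs, deletions and rotations in a preferred direction. One can symmetrize such transformations, as suggested in [1], but this changes the augmented distribution and, in general, the classifier.

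In this paper, we determine what happens without the assumption. First, in Section 3, we show that (1) holds for every augmentation once $K(x_i,x)$ is replaced by $\langle\phi(x_i),\psi(x)\rangle$. The map $\phi$ runs half of the augmentation process forward, and $\psi$ runs half of it backward. Any matrix can be written with two feature maps, so the substance of the result is the bound on their norms, which control the margin. The squared norms exceed the value they would have for a symmetric kernel by only a logarithmic factor, whatever the size of the input space.

Next, in Section 4, we show that this factor is exactly optimal at every augmentation rate. A logarithmic loss of margin remains necessary even if only the predicted labels have to be reproduced. We also prove a bound that does not depend on the rates.

Finally, we characterize the augmentations for which (1) holds as written. This extends the original conclusion from a null set of chains to a set with nonempty interior. It also shows that the second feature map cannot be avoided in general.

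## 2 Related Work

The theory of augmentation has grown considerably since [1]. For transformations that form a group, augmentation has been related to orbit averaging and invariant kernel regression [2, 3], and partial augmentation has been analyzed by Fourier methods [4]. In self-supervised learning, general augmentations define a kernel through the probability that two views share a source [5, 6, 7]. That kernel is symmetric by construction, but these works do not use it to represent the Bayes rule of the augmented training set. To our knowledge, Theorem 1 of [1] has remained the most general representation of the form (1).

Separate source and target features are familiar in directed graph embedding [8] and in learning with asymmetric kernels [9]. In probability, nonsymmetric Green functions have been compared with symmetric ones under a sector condition [10], and their symmetrizability has been studied for permanental processes [11]. Our norm bounds need no such conditions.

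Technically, the closest work concerns square-root factorizations of triangular Toeplitz matrices [12, 13]. In particular, Henzinger, Upadhyay and Upadhyay [14] factor the matrix of exponentially decaying sums, which in our setting is the deterministic walk along a path. We borrow the square root from this literature. Our contribution is to show that the constant arising for the infinite path is valid for every Markov chain.

## 3 Irreversible Augmentation as a Kernel

We begin by recalling the model, and then construct the features and state the main result. Proofs are given in Appendix A.

**The Augmentation Process.** As in [1], the input space $\mathcal X$ is finite and the labels are $\pm1$.

**Definition 1** (Markov chain augmentation [1]). Fix examples $(x_i,y_i)$, $i\le n$, with rates $\gamma_i>0$ summing to one, and stochastic matrices $A_1,\dots,A_m$ on $\mathcal X$ with rates $\beta_j>0$. At each step, the chain either applies $A_j$ to the current input and keeps the label, or resets to $(x_i,y_i)$. These moves have probabilities proportional to $\beta_j$ and $\gamma_i$.

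Write

$$A=\sum_j\beta_jA_j,\qquad \beta=\sum_j\beta_j,\qquad q=\frac{\beta}{1+\beta},\qquad Q=\frac{A}{1+\beta},$$

$$G=((1+\beta)I-A)^{-1}=(1-q)\sum_{k\ge0}Q^k .$$

The row $G(u,\cdot)$ is the law of $u$ after a geometric number of transformations with mean $\beta$. By [1, Lemma 1], which does not use reversibility, the stationary probability of $(x,y)$ is $\sum_{i:y_i=y}\gamma_iG(x_i,x)$. As in [1], we study the Bayes rule of this distribution, which is the limiting prediction of learners such as $k$-nearest neighbors:

$$\hat y(x)=\operatorname{sign}f(x),\qquad f(x)=\sum_{i=1}^ny_i\gamma_iG(x_i,x).\tag{2}$$

We record a tie as $\operatorname{sign}0=0$.

A lossy augmentation may have no positive stationary distribution, so we use a substitute.

**Definition 2** (Reference measure). A positive vector $\mu\in\mathbb R^{\mathcal X}$ is a *reference measure of level* $r\in[q,1)$ if $\mu^\top Q\le r\mu^\top$ entrywise.

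Every augmentation has a reference measure of every level $r\in(q,1)$, namely $\mu^\top=\mathbf 1^\top\sum_{k\ge0}(Q/r)^k$. A positive stationary distribution of $A/\beta$, when there is one, has level $q$. Given $\mu$, put

$$\Pi=\operatorname{diag}(\mu),\qquad F=\Pi G,\qquad \alpha_i=\gamma_i/\mu(x_i).$$

Then $f(x)=\sum_iy_i\alpha_iF(x_i,x)$. Under the hypothesis of [1], with $\mu$ the common stationary distribution, $F$ and $\alpha$ are the kernel and coefficients constructed there. In general, $F$ is not symmetric.

**Definition 3** (Inflation). The *inflation* of a factorization $F(u,x)=\langle\phi(u),\psi(x)\rangle$ is

$$\max_{x}\frac{\max\{\|\phi(x)\|^2,\|\psi(x)\|^2\}}{F(x,x)} .$$

By Cauchy–Schwarz, the inflation is at least one, with equality exactly when $\phi=\psi$. The obvious factorization pairs the rows of $F$ with the standard basis. On a long directed cycle, its inflation grows like $\sqrt\beta$ even after the two sides are balanced.

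**Half-Augmentation Features.** Let $c_k=4^{-k}\binom{2k}{k}$, so that $\sum_kc_kz^k=(1-z)^{-1/2}$. Define

$$R=\sqrt{1-q}\,\sum_{k\ge0}c_kQ^k,\qquad \kappa(r)=\sum_{k\ge0}c_k^2r^{2k}.$$

The matrix $R$ is stochastic and $R^2=G$, so $R$ performs half of the augmentation. Our features are the vectors in $\mathbb R^{\mathcal X}$ with coordinates

$$\phi(u)_z=\frac{\mu(u)R(u,z)}{\sqrt{\mu(z)}},\qquad \psi(x)_z=\sqrt{\mu(z)}\,R(z,x).\tag{3}$$

They do not depend on the dataset.

**Theorem 1.** *Let the augmentations be arbitrary, and let $\mu$ be a reference measure of level $r$.*

*(a) The maps (3) factor $F$, and the Gram matrix of each is a kernel matrix. For every dataset and every $x$,*

$$\hat y(x)=\operatorname{sign}\sum_{i=1}^ny_i\alpha_i\langle\phi(x_i),\psi(x)\rangle .$$

*(b) The inflation is at most $\kappa(r)$.*

*(c) The weight vector $w=\sum_iy_i\alpha_i\phi(x_i)$ satisfies*

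$$\|w\|^2\le2\kappa(r)\sum_{i,j:\,y_i=y_j}\alpha_i\alpha_jF(x_i,x_j).$$

*(d) We have $\phi=\psi$ if and only if $A/\beta$ is reversible with respect to $\mu$. In that case (1) holds with $K=F$.*

Part (d) contains the theorem of Dao et al. The main step is (b), which combines a maximum principle for Markov chains with an asymmetric splitting of the products of the coefficients $c_kr^k$.

Wallis's inequalities state that $c_k^2\ge1/(\pi(k+\frac12))$, and that $c_k^2\le1/(\pi k)$ for $k\ge1$. They give

$$\frac1\pi\log\frac{1+r}{1-r}\le\kappa(r)\le1+\frac1\pi\log\frac1{1-r^2}.\tag{4}$$

Taking $r=\sqrt q$, every augmentation therefore admits inflation at most $1+\frac1\pi\log(1+\beta)$.

**Takeaways.** Every augmentation produces a linear classifier in a fixed kernel feature space, and its weight vector has one term per training example. The cost of irreversibility is small: $\kappa(q)$ is about $1.07$ at $\beta=1$ and $1.48$ at $\beta=10$. The factorization and part (b) use only that $A/\beta$ is stochastic. Applied on the space of labeled examples, they also cover multiple classes and augmentations that change labels.

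## 4 Effects of Irreversibility: Margin and Symmetry

Theorem 1 differs from the reversible case in two ways: the features are longer, and there are two feature maps. In this section we show that both differences are necessary. Proofs are given in Appendix B.

### 4.1 The Optimal Inflation

The *cyclic shift* is the augmentation $x\mapsto x+1$ on $\mathbb Z_N$, applied at rate $\beta$. It models repeated rotation in one direction.

**Theorem 2.** *For the cyclic shift and any positive vector $\mu$, every factorization of $\operatorname{diag}(\mu)G$ has inflation at least $(1-q^N)\kappa(q)$. Consequently, for every $\beta>0$,*

$$\sup_{\text{augmentations of total rate }\beta}\ \ \inf_{\mu,\phi,\psi}\ \text{inflation}\;=\;\kappa\!\left(\frac{\beta}{1+\beta}\right).$$

One might hope to do better by reproducing only the sign of $f$. The next result shows that the logarithm persists. The *margin* of a correct linear prediction is $|\langle w,\psi(x)\rangle|/(\|w\|\|\psi(x)\|)$.

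**Proposition 1.** *Let $\beta$ be a positive integer, and consider the cyclic shift on $\mathbb Z_{3\beta}$. For $v\in J=\{\beta+1,\dots,2\beta\}$, take the dataset $\{(0,+1),(v,-1)\}$ with equal rates. With $\mu=\mathbf 1$, Theorem 1 realizes all the resulting predictions on $J$ with margin at least $1/(30\kappa(q))$. No common feature map, with any choice of weight vectors, realizes them all with margin greater than $\pi/\log(1+\beta)$.*

### 4.2 A Bound Independent of the Rates

When $\beta$ is much larger than the number of inputs of interest, a different construction does better. Let

$$\theta_j=\frac{(2j-1)\pi}{2N},\qquad \eta_N=\frac1N\sum_{1\le j\le N/2}\cot\theta_j\le\frac{2+\log N}{\pi},$$

where the inequality follows from $\cot\theta\le1/\theta$.

**Theorem 3.** *For any augmentations, rates and reference measure, and any set $Y$ of $N$ inputs, the submatrix $F[Y,Y]$ has a factorization with inflation at most $1+\eta_N$.*

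These features depend on $Y$ and need not be nonnegative. The leading constant $1/\pi$ is optimal, by Theorem 2 and (4) with $\beta=N/\log N$. The proof rests on the inequality $\det(W-W^\top)\le\prod_xW_{xx}$, which we establish for all principal submatrices $W$ of $F$.

### 4.3 When One Feature Map Suffices

We now return to the original conclusion. A kernel matrix $K$ *represents* an augmentation if, for every dataset and all rates $\gamma_i$, some real coefficients $\alpha_i$ make (1) agree with (2) on all of $\mathcal X$. Here the coefficients may depend on the whole dataset in any way.

**Theorem 4.** *A symmetric matrix $K$ is a kernel matrix representing the augmentation if and only if*

$$\operatorname{sign}\det K[S,J]=\operatorname{sign}\det G[S,J]\quad\text{for all }S,J\subseteq\mathcal X\text{ with }|S|=|J|.\tag{5}$$

*In that case the $\alpha_i$ can be chosen positive whenever the $x_i$ are distinct.*

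**Corollary 1.** *Fix $\beta>0$.*

*(i) For almost every symmetric matrix $C$ with positive entries, one kernel matrix represents all augmentations for which $A/\beta$ is sufficiently close to the reversible chain $\operatorname{diag}(C\mathbf 1)^{-1}C$.*

*(ii) No kernel matrix represents the cyclic shift on $\mathbb Z_4$, even if only two-point datasets without ties are considered.*

For $|\mathcal X|\ge3$, reversible chains form a null set among stochastic matrices. Almost all the augmentations covered by (i) are therefore irreversible.

### 4.4 Connections to Prior Work

**Triangular truncation.** The cotangent sum in Theorem 3 appears in Mathias's analysis of triangular truncation, as does the evaluation of circulant factorization norms through eigenvalues [15]. Our proof extends the cotangent bound to Green matrices. It uses Hua's identity [16], the closed-walk expansion of a determinant (see [17]), and an integral formula of Coulson type.

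**Margins of thresholds.** The upper bound in Proposition 1 is a reduction to threshold functions, whose optimal margin was found by Forster et al. [18]. We include the short argument that we need.

**Oriented matroids.** Theorem 4 applies the classical correspondence between signs of minors and sign patterns in a subspace [19, 20].

## 5 Conclusion

We have shown that Markov augmentation yields a kernel classifier without any reversibility assumption, provided that training and test points receive separate features. The worst-case cost is exactly $\kappa(\beta/(1+\beta))$, and a single feature map suffices precisely when some symmetric matrix satisfies (5). Like the theorem they extend, these results concern the limiting classifier on a finite input space. We leave open whether the existence of such a symmetric matrix can be decided efficiently.

## Appendix A: Omitted Proofs From Section 3

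Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_*$ is the sum of singular values. We use the Schur test: if $T$ is nonnegative, $h$ is positive, $Th\le ch$ and $T^\top h\le ch$, then $\|T\|\le c$.

Fix $r\in(0,1)$ and write $a_k=c_kr^k$. Since $c_k$ decreases, $a_{k+l}\le r^la_k$. We first prove a scalar inequality.

**Lemma 1.** *Let $b_{jk}=a_j^2-(\max\{a_j-a_k,0\})^2$. Then $b_{jk}$ is nonnegative and nonincreasing in $k$, and*

$$b_{jk}+b_{kj}=2a_ja_k,\qquad \sum_{j\ge0}b_{jk}\le\kappa(r)r^k .$$

*Proof.* We have $b_{jk}=a_j^2$ for $k\le j$, and $b_{jk}=a_j^2-(a_j-a_k)^2$ for $k>j$. This gives every claim except the last, which is an equality when $k=0$. For $k\ge1$,

$$\sum_jb_{jk}=2a_k\sum_{j<k}a_j+\Big(\sum_{j\ge k}a_j^2-ka_k^2\Big).\tag{6}$$

The term in parentheses is at most $r^k\sum_{j\ge k}a_j^2$, because

$$(1-r^k)\sum_{j\ge k}a_j^2\le a_k^2\,\frac{1-r^k}{1-r^2}\le ka_k^2 .$$

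For the first term, we use $c_k^2\le1/(3k+1)$. This follows by induction from $c_{k+1}/c_k=(2k+1)/(2k+2)$ and $(3k+4)(2k+1)^2\le(3k+1)(2k+2)^2$. Since $(1+\sqrt k)^2\le3k+1$, we obtain $\sqrt k\,c_k\le1-c_k$. As $a_0=1$,

$$\sum_{j<k}(a_j^2-2c_ka_j)=\sum_{j<k}(a_j-c_k)^2-kc_k^2\ge(1-c_k)^2-kc_k^2\ge0 .$$

Multiplying by $r^k$ bounds the first term of (6) by $r^k\sum_{j<k}a_j^2$. Adding the two bounds proves the claim. ∎

**Lemma 2.** *Let $T$ be nonnegative, with $Th\le h$ and $T^\top h\le h$ for some positive vector $h$. Put $H=\sum_ka_kT^k$. Then for every $x$,*

$$\max\{\|He_x\|^2,\|H^\top e_x\|^2\}\le\kappa(r)\sum_{k\ge0}r^k(T^k)_{xx}.$$

*Proof.* The hypotheses are invariant under transposition, so it suffices to bound $\|He_x\|^2$. Write $u_k=(T^k)_{xx}$ and $\Gamma_{jk}=\langle T^je_x,T^ke_x\rangle$.

The matrix $P(y,z)=T_{yz}h_z/h_y$ is substochastic, and $P^k(x,x)=u_k$. Let $\tau\ge0$ be the first time the corresponding killed chain visits $x$. For any nonnegative nonincreasing sequence $(d_k)$ and any starting point $y$, the Markov property gives

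$$\sum_kd_kP^k(y,x)=\sum_{s\ge0}\Pr\nolimits_y(\tau=s)\sum_{l\ge0}d_{s+l}u_l\le\sum_{l\ge0}d_lu_l .$$

Equivalently, $\sum_kd_kT^ke_x\le(\sum_ld_lu_l)\,h/h_x$ entrywise. Take the inner product with the nonnegative vector $T^je_x$. Since $\langle T^je_x,h\rangle=((T^\top)^jh)_x\le h_x$, we get

$$\sum_kd_k\Gamma_{jk}\le\sum_kd_ku_k\qquad\text{for every }j.\tag{7}$$

Now use the symmetry of $\Gamma$, Lemma 1, and (7) with $d_k=b_{jk}$. All terms are nonnegative, so the sums may be rearranged:

$$\|He_x\|^2=\sum_{j,k}a_ja_k\Gamma_{jk}=\sum_{j,k}b_{jk}\Gamma_{jk}\le\sum_ku_k\sum_jb_{jk}\le\kappa(r)\sum_kr^ku_k.\qquad∎$$

**Proof of Theorem 1.** (a) By (3), $\langle\phi(u),\psi(x)\rangle=\mu(u)R^2(u,x)=F(u,x)$, which gives the formula for $\hat y$. The matrix $R$ is nonnegative and invertible. Hence both Gram matrices are nonnegative and positive definite.

(b) Set $T=r^{-1}\Pi^{1/2}Q\Pi^{-1/2}$ and $h=\sqrt\mu$. Then $Th=(q/r)h\le h$, and $T^\top h\le h$ by Definition 2. With $H$ as in Lemma 2 and $v_x=\sqrt{(1-q)\mu(x)}\,e_x$, we have

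$$\phi(x)=H^\top v_x,\qquad\psi(x)=Hv_x,\qquad F(u,x)=\sum_kr^k\langle v_u,T^kv_x\rangle.\tag{8}$$

The claim is now Lemma 2.

(c) The Schur test gives $\|T\|\le1$. By the dilation theorem [21], there is a unitary $U$ on a larger Hilbert space such that $(T^\top)^k$ is the compression of $U^k$ for all $k\ge0$. For a nonnegative vector $v$, it follows that

$$\|H^\top v\|^2\le\Big\|\sum_ka_kU^kv\Big\|^2=\sum_{j,k}a_ja_k\langle v,T^{|j-k|}v\rangle\le2\kappa(r)\sum_{l\ge0}r^l\langle v,T^lv\rangle .$$

The last step uses $\sum_ja_ja_{j+l}\le r^l\kappa(r)$. Apply this to $v_\pm=\sum_{i:y_i=\pm1}\alpha_iv_{x_i}$. The vectors $H^\top v_\pm$ are nonnegative and their difference is $w$, so $\|w\|^2\le\|H^\top v_+\|^2+\|H^\top v_-\|^2$. The bound follows from (8).

(d) If $\Pi A$ is symmetric, so is each $\Pi Q^k$, and hence so is $\Pi R$. By (3), this says that $\phi=\psi$. Conversely, if $\phi=\psi$ then $F$ is symmetric, and so is $\Pi F^{-1}\Pi=(1+\beta)\Pi-\Pi A$. ∎

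## Appendix B: Omitted Proofs From Section 4

### B.1 Lower Bounds

For the cyclic shift, $G(u,x)=g\,q^{(x-u)\bmod N}$ with $g=(1-q)/(1-q^N)$.

**Proof of Theorem 2.** Take a factorization with inflation $\lambda$. Let $\Phi$ and $\Psi$ have columns $\phi(x)/\sqrt{\mu(x)}$ and $\psi(x)/\sqrt{\mu(x)}$. Then $\Phi^\top\Psi=\Pi^{1/2}G\Pi^{-1/2}$ has eigenvalues $(1-q)/(1-q\omega^j)$, $0\le j<N$, where $\omega=e^{2\pi i/N}$. By Weyl's inequality, the sum of their moduli is at most

$$\|\Phi^\top\Psi\|_*\le\|\Phi\|_{\mathrm F}\|\Psi\|_{\mathrm F}\le\lambda Ng .$$

On the other hand,

$$\frac1N\sum_j\frac1{|1-q\omega^j|}=\frac1N\sum_j\Big|\sum_kc_kq^k\omega^{jk}\Big|^2=\sum_{k\equiv l\ (\mathrm{mod}\ N)}c_kc_lq^{k+l}\ge\kappa(q).$$

Thus $\lambda\ge(1-q^N)\kappa(q)$. Letting $N\to\infty$ here, and $r\downarrow q$ in Theorem 1, gives the value of the supremum. ∎

**Proof of Proposition 1.** Let $f_v$ be the score (2) for the dataset indexed by $v$. For $x\in J$,

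$$f_v(x)=\begin{cases}\frac g2\,q^x(1-q^{3\beta-v}),&x<v,\\[2pt]-\frac g2\,q^{x-v}(1-q^v),&x\ge v.\end{cases}$$

Since $e^{-1}\le q^\beta\le\frac12$, we have $|f_v(x)|\ge g/(4e^2)\ge g/30$. By Theorem 1(b) and the triangle inequality, $\|\psi(x)\|$ and $\|w\|$ are at most $\sqrt{\kappa(q)g}$. This proves the first claim.

Suppose now that unit weight vectors $w_v$ and unit features $\xi_x$ realize these signs with margin $\delta$. Let $M_{vx}=1/(v-x-\frac12)$ for $v,x\in J$. This is a Toeplitz matrix with symbol $i\pi e^{i\theta/2}$ on $(0,2\pi)$, so $\|M\|\le\pi$. Its entries have the signs of $f_v(x)$, and each row has absolute sum at least $\sum_{j\le\beta}1/j\ge\log(1+\beta)$. Therefore

$$\delta\beta\log(1+\beta)\le\sum_{v,x}M_{vx}\langle w_v,\xi_x\rangle\le\pi\beta.\qquad∎$$

### B.2 The Rate-Independent Bound

Call a square matrix $B$ *dominant* if its off-diagonal entries are nonpositive and all its row and column sums are positive. Let $\mathcal W$ be the class of matrices $DB^{-1}D$ with $B$ dominant and $D$ positive diagonal. We record three facts.

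- **$F\in\mathcal W$.** Indeed, $F=\Pi B^{-1}\Pi$ with $B=(1+\beta)\Pi(I-Q)$. The row sums of $B$ are $\mu$, and its column sums are at least $(1+\beta)(1-r)\mu$.
- **$\mathcal W$ is closed under principal submatrices.** Deleting index $l$ from $B^{-1}$ gives the inverse of the Schur complement $(B_{ij}-B_{il}B_{lj}/B_{ll})_{i,j\ne l}$. Its off-diagonal entries are nonpositive. If $s_i$ are the row sums of $B$, its row sums are $s_i-B_{il}s_l/B_{ll}>0$, and likewise for columns.
- **$W+W^\top$ is positive definite for $W\in\mathcal W$.** It is congruent to $B+B^\top$, which is strictly diagonally dominant with positive diagonal.

**Lemma 3.** *Every $W\in\mathcal W$ satisfies $\det(W-W^\top)\le\prod_xW_{xx}$.*

*Proof.* Both sides are proportional to $(\det D)^2$, so we may take $D_{xx}=\sqrt{B_{xx}}$. Then $W=(I-V)^{-1}$, where $V=I-D^{-1}BD^{-1}$ is nonnegative with zero diagonal. For $h=D\mathbf 1$ we have $Vh<h$ and $V^\top h<h$, so $\|V\|<1$. Since $W-W^\top=W(V-V^\top)W^\top$, it suffices to show

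$$\det(V-V^\top)\le1\qquad\text{and}\qquad(\det W)^2\le\prod_xW_{xx}.$$

Hua's identity [16] states that, for real square matrices $L,M$ of norm less than one,

$$(I-M^\top L)(I-L^\top L)^{-1}(I-L^\top M)=I-M^\top M+(L-M)^\top(I-LL^\top)^{-1}(L-M).$$

Dropping the positive definite term $I-M^\top M$ and taking determinants yields $|\det(L-M)|\le|\det(I-L^\top M)|$. With $L=V^\top$ and $M=V$, this gives the first inequality:

$$|\det(V-V^\top)|\le\det(I-V^2)=\exp\Big(-\sum_{k\ge1}\frac{\operatorname{tr}V^{2k}}k\Big)\le1 .$$

For the second, write $\log\det W=\sum_{k\ge1}\operatorname{tr}(V^k)/k$. This is the sum of $V_{x_1x_2}\cdots V_{x_kx_1}/k$ over all closed walks $(x_1,\dots,x_k)$. By Cramer's rule, $W_{xx}=\det(I-V^{(x)})/\det(I-V)$, where $V^{(x)}$ omits row and column $x$. Hence $\log W_{xx}$ is the same sum, restricted to walks that visit $x$. Since $V$ has zero diagonal, every walk of positive weight visits at least two states. Thus $\sum_x\log W_{xx}\ge2\log\det W$. ∎

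**Lemma 4.** *Every $W\in\mathcal W$ of order $N$ satisfies $\|W-W^\top\|_*\le2\eta_N\operatorname{tr}W$.*

*Proof.* Put $\Delta=W-W^\top$ and $s=\operatorname{tr}(W)/N$. For $t>0$, expand $\det(I+t\Delta)$ in principal minors. Those of odd order vanish. Applying Lemma 3 to the others, followed by Maclaurin's inequality, gives

$$\det(I+t\Delta)\le\sum_{|S|\text{ even}}t^{|S|}\prod_{x\in S}W_{xx}\le\sum_{k\text{ even}}\binom Nk(ts)^k=\prod_{j\le N/2}(1+t^2s^2\cot^2\theta_j).$$

The last equality holds because $\frac12[(1+z)^N+(1-z)^N]$ has constant term one and zeros $\pm i\tan\theta_j$, $1\le j\le N/2$.

If $\sigma_1,\dots,\sigma_N$ are the singular values of the skew-symmetric matrix $\Delta$, then $\det(I+t\Delta)=\prod_l(1+t^2\sigma_l^2)^{1/2}$. Also, $\int_0^\infty\log(1+t^2\sigma^2)\,t^{-2}\,dt=\pi\sigma$ for $\sigma\ge0$. Therefore

$$\|\Delta\|_*=\frac2\pi\int_0^\infty\log\det(I+t\Delta)\,\frac{dt}{t^2}\le2s\sum_{j\le N/2}\cot\theta_j=2\eta_N\operatorname{tr}W.\qquad∎$$

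**Proof of Theorem 3.** Write $F[Y,Y]=F_s+Z$, with $F_s$ symmetric and $Z$ skew-symmetric. Call a symmetric matrix $E$ *feasible* if

$$\begin{pmatrix}E&Z\\Z^\top&E\end{pmatrix}\succeq0 .$$

The set $\mathcal D\subseteq\mathbb R_+^Y$ of diagonals of feasible matrices is nonempty and convex, and is preserved by increasing any coordinate. It is closed, since positive semidefinite matrices with bounded diagonals are bounded.

We claim that $(\eta_NF(x,x))_{x\in Y}\in\mathcal D$. Otherwise, strict separation gives a vector $d\ge0$ such that

$$\inf_{E\text{ feasible}}\sum_xd_xE_{xx}>\eta_N\sum_xd_xF(x,x).$$

This remains true after a small increase in $d$, so we may assume $d>0$. Put $D=\operatorname{diag}(\sqrt d)$. The matrix $Z'=DZD$ is normal, so its singular value decomposition shows that $E=D^{-1}(Z'^\top Z')^{1/2}D^{-1}$ is feasible. But Lemma 4, applied to $DF[Y,Y]D$, gives

$$\sum_xd_xE_{xx}=\|Z'\|_*\le\eta_N\sum_xd_xF(x,x),$$

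a contradiction.

Now take a feasible $E$ with the claimed diagonal. Since $F_s$ is positive definite, the matrix

$$\begin{pmatrix}F_s&F_s\\F_s&F_s\end{pmatrix}+\begin{pmatrix}E&Z\\Z^\top&E\end{pmatrix}$$

is positive semidefinite. Its upper right block is $F[Y,Y]$, and its diagonal entries are $(1+\eta_N)F(x,x)$. Any vectors with this Gram matrix give the required factorization. ∎

### B.3 The Criterion for a Single Feature Map

**Proof of Theorem 4.** The matrix $G^{-1}$ is strictly diagonally dominant by rows, with positive diagonal. Its principal minors are therefore positive. By Jacobi's complementary minor identity, so are those of $G$.

*Sufficiency.* Assume (5). The principal minors show that $K$ is positive definite, and the minors of order one show that it is nonnegative. Moreover, corresponding maximal minors of $M=[\,I\ \ G\,]$ and $M'=[\,I\ \ K\,]$ have the same sign.

Consider a vector $e$ of minimal nonempty support in the row space of $M$. The columns on which it vanishes span a hyperplane, since otherwise its support could be reduced. Choose a basis $M_C$ of this hyperplane among those columns. Then $e_j=t\det[M_C,M_j]$ for all $j$ and some $t\ne0$. The vector $(t\det[M'_C,M'_j])_j$ lies in the row space of $M'$ and has the same signs as $e$.

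By [19], every vector $v$ of a subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree in sign with those of $v$. Replacing each summand as above shows that every sign pattern in the row space of $M$ occurs in that of $M'$.

Apply this to $(s^\top,s^\top G)$ with $s=\sum_iy_i\gamma_ie_{x_i}$. We obtain a vector $a$ with the signs of $s$ such that $a^\top K$ has the signs of $f$. In particular, $a=\sum_iy_i\alpha_ie_{x_i}$ for some $\alpha_i$, which are positive if the $x_i$ are distinct.

*Necessity.* Suppose that $K$ represents the augmentation, and fix $S$. Every nonzero vector in the row space of $G[S,\mathcal X]$ is a positive multiple of the score of a dataset with inputs in $S$. It therefore has a partner with the same signs in the row space of $K[S,\mathcal X]$.

Call $J$ *good* if $\det G[S,J]$ and $\det K[S,J]$ are nonzero and have the same sign. The set $S$ is good. If $J$ is good, row $j$ of $G[S,J]^{-1}G[S,\mathcal X]$ restricts to $e_j$ on $J$. Its partner restricts to a positive multiple of $e_j$, and so is a positive multiple of row $j$ of $K[S,J]^{-1}K[S,\mathcal X]$. These two matrices thus have the same entrywise signs.

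By Cramer's rule, the $(j,x)$ entry of each is the minor obtained by replacing column $j$ of $J$ with $x$, divided by the minor at $J$. So (5) holds for every set obtained from a good set by one exchange. Any two column bases of a matrix are connected by single exchanges through bases. Starting from $S$, we conclude that every $J$ at which either minor is nonzero is good. This proves (5). ∎

**Proof of Corollary 1.** (i) Let $B=(1+\beta)\operatorname{diag}(C\mathbf 1)-\beta C$. The map $C\mapsto B$ is a linear bijection on symmetric matrices: if $B=0$, then $C\mathbf 1=B\mathbf 1=0$, and so $C=0$.

Each minor $\det B[S,J]$ is a nonzero polynomial on symmetric matrices. To see this, evaluate it at the permutation matrix of an involution that exchanges $S\setminus J$ with $J\setminus S$ and fixes everything else. For almost every $C$, all minors of $B$ are therefore nonzero, and by Jacobi's identity so are all minors of $K=B^{-1}$.

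For the reversible chain we have $G=K\operatorname{diag}(C\mathbf 1)$, so (5) holds. Since no minor vanishes, it continues to hold with the same $K$ for all nearby chains.

(ii) With equal rates, the dataset $\{(0,+1),(2,-1)\}$ gives the signs $(+,+,-,-)$ on $0,1,2,3$. Suppose that $p=aK(0,\cdot)-bK(2,\cdot)$ has these signs. Since $K$ is nonnegative and $p$ takes both signs, $ab>0$. Positive definiteness gives $ap(0)-bp(2)>0$, so $a,b>0$. The inequalities $p(1)>0>p(3)$ then imply

$$K(0,1)K(2,3)>K(1,2)K(0,3).$$

The same argument for the dataset $\{(1,+1),(3,-1)\}$ gives the opposite strict inequality, a contradiction. ∎
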